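# Sharp limits of error-nonlinearity design for adaptive filter with clipping saturation and white Gaussian input

Claude

*Autonomous unpublished manuscript*

**Abstract**—When the output of an LMS adaptive filter is clipped at $\pm S$, Miyoshi's analysis predicts divergence for $S<\sqrt{\pi/2}\,\sigma_d$, where $\sigma_d$ is the rms value of the desired signal. We determine how far a change of cost function can lower this critical value. The input is white Gaussian, the noise is Gaussian or absent, and the tap length and step size are arbitrary. The error nonlinearity is any odd function of polynomial growth that is continuous and positive for positive errors. Miyoshi's value is the *mean* of a Rayleigh variable plus the noise. We prove that the best value for a convex cost is the *median* of this variable, and that the infimum over the whole class is its *mode*. Without noise, we also find the optimal steady-state error for every $S$. It equals that of divergent LMS for $S\le\sigma_d$ and then jumps to the floor imposed by the clipping. Finally, an update using two error samples can be made stable at any prescribed saturation value. Under Gaussian noise, a general lower bound shows that its loss in update signal-to-noise ratio is of optimal order.

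## I. Introduction

Adaptive filters for noise and vibration control drive amplifiers and actuators of limited range. If the range is too small, the coefficients can grow without bound. A designer therefore needs to know how much of this instability a better update can remove.

The instability has been studied mainly for the least-mean-square (LMS) algorithm. Costa *et al.* [1] found a power threshold for erf-type saturation and small step sizes. Miyoshi [2] treated clipping at $\pm S$ in the long-filter limit. Using asymptotic and numerical calculations, he obtained the critical value $\sqrt{\pi/2}\,\sigma_d$. Below it, the coefficients diverge while the mean-square error (MSE) tends to

$$\mathcal E_{\rm div}(S)=\sigma_d^2-2\sqrt{2/\pi}\,\sigma_dS+S^2+\sigma_\xi^2,\tag{1}$$

where $\sigma_\xi^2$ is the noise variance. Tobias and Seara [3] analyzed leakage as a remedy, and Guo *et al.* [4] surveyed output-constrained and nonlinear algorithms. These remedies use the coefficients, the filter output, or a nonlinear model. Zheng and Guo [5] studied $L_1$ identification in the different setting where the observations themselves saturate.

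Another line of work changes only the cost assigned to the error. Gersho [6] analyzed the sign algorithm, and Al-Naffouri and Sayed [7] optimized the error nonlinearity for linear systems. Liu *et al.* [8] studied the nonconvex correntropy cost, and Tanrikulu and Constantinides [9] proposed a kurtosis cost. To our knowledge, it has not been determined what such designs can achieve behind a clipping actuator.

We answer this question for white Gaussian input, Gaussian or zero noise, and the admissible nonlinearities of Sec. II. We use the actual tapped delay line, without the independence assumption, and prove the following.

- Each admissible nonlinearity has one critical value, independent of the tap length and step size. Below it, the MSE tends to the same curve (1).
- At every noise level, we find the infimum of the critical value over convex costs and over all admissible costs. Without noise, these are $\sqrt{2\ln2}\,\sigma_d$ and $\sigma_d$. With noise, no fixed admissible nonlinearity improves the factor $\sqrt{\pi/2}$ uniformly over signal levels.
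- Without noise, we find the infimum of the steady-state MSE for every $S$. It is discontinuous at $S=\sigma_d$.
- One extra error sample breaks the barrier $\sigma_d$. With noise, we bound from below the price paid by any update that uses finitely many error samples, and our two-sample example attains the order of this bound.

Section II gives the model, and Sec. III states four lemmas. Section IV presents the results, and Sec. V concludes. The longer proofs are in the appendices.

*Notation:* Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and $\hat{\mathbf x}=\mathbf x/\|\mathbf x\|$. Expectation is written $\langle\cdot\rangle$. We put $x_+=\max(x,0)$ and $m=\sqrt{2/\pi}$.

## II. Model

The input samples $u(n)$, $n\in\mathbb Z$, are independent standard Gaussian variables, and

$$\mathbf u(n)=[u(n),\dots,u(n-N+1)]^\top .$$

The noise samples $\xi(n)$ are independent zero-mean Gaussian variables of variance $\sigma_\xi^2\ge0$, independent of the input. For an unknown system $\mathbf g\ne\mathbf0$ and a saturation value $S>0$, let

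$$d(n)=\mathbf g^\top\mathbf u(n),\quad y(n)=\mathbf w(n)^\top\mathbf u(n),\quad e(n)=d(n)-f(y(n))+\xi(n),$$

where $f(x)=\max(-S,\min(x,S))$. Thus $\sigma_d=\|\mathbf g\|$, which corresponds to $\sigma_g\rho$ in [2]. The initial vector $\mathbf w(0)$ is deterministic, and $\mathbf w(n)=\mathbf w(0)$ for $n<0$.

For $n\geq0$ and a step size $\mu>0$, the update is

$$\mathbf w(n+1)=\mathbf w(n)+\mu\,\phi(e(n))\,\mathbf u(n).\tag{2}$$

We call $\phi$ *admissible* if it is odd, is continuous and positive on $(0,\infty)$, and satisfies $|\phi(x)|\le C(1+|x|)^k$ for some $C$ and $k$. It is then the derivative of an even cost that increases with $|e|$. The cost is convex when $\phi$ is nondecreasing. The LMS, sign, least-mean-fourth, Huber, and correntropy nonlinearities are all admissible.

The MSE is $\langle e(n)^2\rangle$, and the mean-square deviation (MSD) is $\langle\|\mathbf w(n)-\mathbf g\|^2\rangle$. The system is *mean-square stable* if its MSD is bounded in $n$.

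## III. Analysis

### A. Averaging for large coefficients

For large coefficients, the clipper acts as a hard limiter. Deciding stability from such a limiting drift is a familiar idea in stochastic approximation [10]. We need a version for fixed step sizes and discontinuous updates.

Let $\Phi:\mathbb R^2\to\mathbb R$ be measurable and polynomially bounded. Update (2) corresponds to $\Phi(e,e')=\phi(e)$. For any sequence $s(n)\in[-S,S]$, put

$$e_s(n)=d(n)-s(n)+\xi(n),\qquad \boldsymbol\Gamma_s(n)=\Phi\big(e_s(n),e_s(n-N)\big)\mathbf u(n).$$

Fix a polynomial $U(n)$ in $\|\mathbf u(n)\|$, $\|\mathbf u(n-N)\|$, $|\xi(n)|$, and $|\xi(n-N)|$ such that $\|\boldsymbol\Gamma_s(n)\|\le U(n)$ for every $s$.

For a unit vector $\mathbf v$, write $\boldsymbol\Gamma_{\mathbf v}$ when $s(n)=S\operatorname{sgn}(\mathbf v^\top\mathbf u(n))$, and define

$$\mathbf F(\mathbf v)=\langle\boldsymbol\Gamma_{\mathbf v}(n)\rangle .$$

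Along a convergent sequence of unit vectors, the two signs involved are almost surely eventually constant. Hence $\mathbf F$ is continuous, by dominated convergence.

For $\lambda\ge0$, sequences $\mathbf z(n)\in\mathbb R^N$ and $s(n)\in[-S,S]$ form a *$\lambda$-pair* if, for all $n$,

- $\|\mathbf z(n+1)-\mathbf z(n)\|\le U(n)$, and
- $s(n)=S\operatorname{sgn}(\mathbf z(n)^\top\mathbf u(n))$ whenever $|\mathbf z(n)^\top\mathbf u(n)|>\lambda$.

The *standard pair* is $\mathbf z=\mathbf w/\mu$, $s=f(y)$, with $\lambda=S/\mu$. Its increments are exactly $\boldsymbol\Gamma_s(n)$ for $n\ge0$.

**Lemma 1.** *Given $\lambda\ge0$ and $\delta>0$, there are a block length $T$, a constant $K>0$, and variables $Y_j\ge0$ with $\langle Y_j\rangle\le\delta T$ such that every $\lambda$-pair satisfies*

$$\Big\|\sum_{n=jT}^{(j+1)T-1}\boldsymbol\Gamma_s(n)-T\,\mathbf F(\hat{\mathbf z}(jT))\Big\|\le Y_j\quad\text{whenever }\|\mathbf z(jT)\|\ge K.\tag{3}$$

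*Here $Y_j$ has moments of all orders and is a fixed function of the input and noise samples at times in $[jT-3N,(j+1)T)$.*

**Lemma 2.** *Let $\mathbf A$ be positive definite, with $\mathbf v^\top\mathbf A\mathbf F(\mathbf v)<0$ for all unit $\mathbf v$. Suppose a $\lambda$-pair with deterministic $\mathbf z(0)$ satisfies*

$$\mathbf z(n)^\top\mathbf A\big(\mathbf z(n+1)-\mathbf z(n)\big)\le\mathbf z(n)^\top\mathbf A\boldsymbol\Gamma_s(n),\qquad n\ge0.\tag{4}$$

*Then $\limsup_n\langle\|\mathbf z(n)\|^4\rangle\le C$, where $C$ depends only on $\Phi,\mathbf g,S,\sigma_\xi,\mathbf A$, and $\lambda$.*

The proofs are in Appendices A and B.

### B. Mean update under hard limiting

Now take $\Phi(e,e')=\phi(e)$ with $\phi$ admissible. Let $R$ have the Rayleigh density $re^{-r^2/2}$, $r>0$, and be independent of $\xi$. Define

$$X=\sigma_dR+\xi,\qquad B(S)=\langle\phi(X-S)\rangle .\tag{5}$$

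Let $\boldsymbol\Pi$ be the orthogonal projection onto $\mathbf g^\perp$.

**Lemma 3.** *For every unit vector $\mathbf v$:*

(a) $\mathbf F(\hat{\mathbf g})=mB(S)\hat{\mathbf g}$.

(b) $\mathbf v^\top\mathbf F(\mathbf v)<0$ *if $B(S)<0$ or $\mathbf g^\top\mathbf v\le0$.*

(c) $\hat{\mathbf g}^\top\mathbf F(\mathbf v)\ge mB(S)/2$ *if $B(S)>0$ and $\mathbf g^\top\mathbf v\ge0$.*

(d) $(\boldsymbol\Pi\mathbf v)^\top\mathbf F(\mathbf v)\le0$.

Thus the single number $B(S)$ governs all directions, even for a nonconvex cost. The proof is in Appendix C.

### C. Asymmetry of the law of $X$

Let $p$ be the density of $X$. Since $\phi$ is odd,

$$B(S)=\int_0^\infty\phi(x)D_S(x)\,dx,\qquad D_S(x)=p(S+x)-p(S-x).\tag{6}$$

**Lemma 4.**

(a) *$B$ has exactly one zero $S_C(\phi)$ in $(0,\infty)$. It is positive before this zero and negative after it.*

(b) *On $(0,\infty)$, $p'$ is positive below $\operatorname{mode}(X)$ and negative above it. Also, $\operatorname{mode}(X)\ge\sigma_d$.*

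(c) *For each $S>0$ there is $x_0\in[0,\infty]$ such that $D_S<0$ on $(0,x_0)$ and $D_S>0$ on $(x_0,\infty)$. We have $x_0=0$ exactly when $S\le\operatorname{mode}(X)$.*

The single-crossing argument behind (c) comes from the theory of skewness [12]. Kovchegov *et al.* [13] applied it to Weibull laws, which include the Rayleigh law. Appendix D gives a proof that also covers added noise.

## IV. Results and Discussion

### A. Critical value of an error nonlinearity

**Theorem 1.** *Let $\phi$ be admissible, and let $N$, $\mu$, and $\mathbf w(0)$ be arbitrary. If $S>S_C(\phi)$, then (2) is mean-square stable. If $S<S_C(\phi)$, then*

$$\frac{\mathbf w(n)}n\to\mu mB(S)\,\hat{\mathbf g}\ne\mathbf0\ \ \text{almost surely},\qquad\langle e(n)^2\rangle\to\mathcal E_{\rm div}(S).\tag{7}$$

*Proof.* If $S>S_C(\phi)$, then $B(S)<0$. By Lemma 3(b), Lemma 2 applies to the standard pair with $\mathbf A=\mathbf I$. The limits (7) are proved in Appendix E. ∎

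For LMS, $S_C=\langle X\rangle=\sqrt{\pi/2}\,\sigma_d$, which is the value in [2].

The limits in (7) are taken at fixed $N$. For a nonconvex cost, the proof gives no useful estimate of when the growth begins. For a convex cost there is no delay: the inequality $\phi(e)d\ge\phi(d-S\operatorname{sgn}d+\xi)d$ and Lemma 3(a) give

$$\langle\hat{\mathbf g}^\top\mathbf w(n)\rangle\ge\hat{\mathbf g}^\top\mathbf w(0)+n\mu mB(S)\quad\text{for all }n\ge0 .$$

### B. Mean, median, and mode

**Theorem 2.** *Let $\phi$ be admissible.*

(a) *$S_C(\phi)>\operatorname{mode}(X)$. For $\phi_h(x)=\operatorname{sgn}(x)e^{-|x|/h}$, we have $S_C(\phi_h)\to\operatorname{mode}(X)$ as $h\downarrow0$.*

(b) *If $\phi$ is nondecreasing, then $S_C(\phi)\ge\operatorname{median}(X)$. Equality holds exactly for positive multiples of $\operatorname{sgn}$.*

(c) *Fix $\phi$ and $\sigma_\xi$, and let $\sigma_d\downarrow0$. If $\sigma_\xi=0$, then $\limsup S_C/\sigma_d\ge\sqrt{2\ln2}$. If $\sigma_\xi>0$, then $S_C/\sigma_d\to\sqrt{\pi/2}$.*

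*Proof.* (a) For $S\le\operatorname{mode}(X)$, Lemma 4(c) gives $D_S>0$, so $B(S)>0$. Since $p$ is Lipschitz, for $\phi_h$ we have

$$h^{-2}B(S)=\int_0^\infty e^{-t}\,\frac{D_S(ht)}h\,dt\to2p'(S).$$

This limit is negative for every $S>\operatorname{mode}(X)$.

(b) By (5), $S_C(\operatorname{sgn})$ is the median. At that value of $S$ we have $\int_0^\infty D_S=0$, so $0<x_0<\infty$ and

$$B(S)=\int_0^\infty\big(\phi(x)-\phi(x_0)\big)D_S(x)\,dx\ge0.$$

Equality holds exactly when $\phi$ is constant on $(0,\infty)$.

(c) Let $\sigma_\xi=0$ and $1<c<\sqrt{2\ln2}$. Write $D$ for the function $D_c$ at $\sigma_d=1$. Then $\int_0^\infty D>0$ and $0<x_0<\infty$. By dominated convergence, $\int_0^\infty x^{-t}D(x)\,dx>0$ for some $t\in(0,1)$.

The function $H(x)=\int_0^x\phi(r)r^{t-1}dr$ is finite and increasing. Hence, for every $\sigma_0>0$,

$$\begin{aligned}\int_0^{\sigma_0}\sigma^{t-1}\int_0^\infty\phi(\sigma x)D(x)\,dx\,d\sigma&=\int_0^\infty H(\sigma_0x)\,x^{-t}D(x)\,dx\\&\ge H(\sigma_0x_0)\int_0^\infty x^{-t}D(x)\,dx>0.\end{aligned}$$

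The inner integral on the left is $B(c\sigma)$ at $\sigma_d=\sigma$. Therefore $S_C>c\sigma_d$ for arbitrarily small values of $\sigma_d$.

Now let $\sigma_\xi>0$. The function $\psi(x)=\langle\phi(x+\xi)\rangle$ is odd and smooth, with a polynomially bounded derivative. Also, $\psi'(0)=\langle\xi\phi(\xi)\rangle/\sigma_\xi^2>0$. For every $c>0$,

$$\frac{B(c\sigma_d)}{\sigma_d}=\frac{\langle\psi(\sigma_d(R-c))\rangle}{\sigma_d}\to\psi'(0)\big(\sqrt{\pi/2}-c\big).$$

Lemma 4(a) completes the proof. ∎

Without noise, the values are as follows.

| Costs allowed | Infimum of $S_C/\sigma_d$ | Statistic of $R$ | Extremal update |
|---|---|---|---|
| Squared error [2] | $\sqrt{\pi/2}\approx1.253$ | mean | LMS |
| Convex admissible | $\sqrt{2\ln2}\approx1.177$ | median | sign algorithm |
| All admissible | $1$ | mode | $\phi_h$ as $h\downarrow0$ |

Bounds (a) and (b) hold even if $\phi$ is tuned to $S$, $\sigma_d$, and $\sigma_\xi$. Part (c) concerns one nonlinearity used at all signal levels. The worst-case ratio $S_C/\sigma_d$ is then minimized by the sign algorithm without noise, and by LMS with noise.

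The curve (1) increases for $S>m\sigma_d\approx0.798\,\sigma_d$. Thus, on $(m\sigma_d,\sigma_d]$, a larger actuator range gives a larger limiting error for *every* admissible cost.

### C. Optimal steady-state MSE without noise

Let $\sigma_\xi=0$. Since $|f|\le S$, no algorithm has an MSE below

$$\mathcal E_{\min}(S)=\langle(|d|-S)_+^2\rangle=(\sigma_d^2+S^2)\operatorname{erfc}\Big(\frac S{\sqrt2\sigma_d}\Big)-m\sigma_dSe^{-S^2/(2\sigma_d^2)}.$$

**Theorem 3.** *Let $\sigma_\xi=0$. For every $N$ and $\mathbf w(0)$,*

$$\inf_{\phi\ \mathrm{admissible},\ \mu>0}\ \limsup_{n\to\infty}\langle e(n)^2\rangle=\begin{cases}\mathcal E_{\rm div}(S),&S\le\sigma_d,\\ \mathcal E_{\min}(S),&S>\sigma_d.\end{cases}\tag{8}$$

*Over nondecreasing admissible $\phi$, the infimum is $\mathcal E_{\rm div}(S)$ for $S<\sqrt{2\ln2}\,\sigma_d$ and $\mathcal E_{\min}(S)$ for $S>\sqrt{2\ln2}\,\sigma_d$.*

*Proof.* The statements involving $\mathcal E_{\rm div}$ follow from Theorems 1 and 2. In the other cases, choose $\phi=\phi_h$ with small $h$, or $\phi=\operatorname{sgn}$ in the convex case, so that $S>S_C(\phi)$. Both functions are nonincreasing on $(0,\infty)$.

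We claim that

$$(y-d)\,\phi(e)\le(y-d)\,\phi\big(d-S\operatorname{sgn}(y-d)\big).\tag{9}$$

By symmetry, it suffices to consider $y>d$. If $d\ge S$, then $e=d-S$ and equality holds. If $d<S$, then $d<f(y)\le S$. Hence $d-S\le e<0$ and $\phi(e)\le\phi(d-S)$.

Put $\mathbf z=(\mathbf w-\mathbf g)/\mu$ and $s=S\operatorname{sgn}(\mathbf z^\top\mathbf u)$. This is a $0$-pair, and (9) is condition (4) with $\mathbf A=\mathbf I$. Lemmas 2 and 3(b) give

$$\limsup_n\langle\|\mathbf w(n)-\mathbf g\|^4\rangle\le C\mu^4,$$

where $C$ is independent of $\mu$ because $\lambda=0$. Finally,

$$|e|\le(|d|-S)_++\|\mathbf w-\mathbf g\|\,\|\mathbf u\|.$$

The Minkowski and Cauchy–Schwarz inequalities bound the upper limit of the MSE by $(\sqrt{\mathcal E_{\min}}+C'\mu)^2$. Let $\mu\downarrow0$. ∎

At $S=\sigma_d$, the optimum (8) jumps from $0.404\,\sigma_d^2$ to $0.151\,\sigma_d^2$. At $S=1.2\,\sigma_d$, LMS has limiting MSE $0.525\,\sigma_d^2$ for every step size. The sign algorithm with a small step size approaches $0.095\,\sigma_d^2$, a gain of 7.4 dB.

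### D. Updates that use past errors

Consider any measurable update

$$\mathbf w(n+1)=\mathbf w(n)+\mu\,\boldsymbol\Psi\big(e(n-k_1),\dots,e(n-k_L);\,u(n),u(n-1),\dots\big)\tag{10}$$

with distinct lags $k_i\ge0$. This form includes normalized LMS and affine projection.

Let $\Delta_0$ be the value of $\mathbf g^\top\boldsymbol\Psi$ with the actuator switched off, that is, with $e=d+\xi$. We assume that $\langle\Delta_0\rangle>0$, so that the mean update at $\mathbf w=\mathbf 0$ makes progress along $\mathbf g$. We also assume that $0<\operatorname{Var}\Delta_0<\infty$. The signal-to-noise ratio of one update is

$$\eta=\langle\Delta_0\rangle^2/\operatorname{Var}\Delta_0 .$$

**Theorem 4.** *If $\sigma_\xi>0$ and*

$$S<\sigma_\xi\sqrt{\ln(1+\eta)/L},\tag{11}$$

*then the MSD of (10) grows at least as fast as a positive multiple of $n^2$, for every $\mu$ and $\mathbf w(0)$.*

*Proof.* We use the change-of-measure argument of Chapman and Robbins [14]. Fix $n$, and let $t_1<\dots<t_L$ be the times $n-k_i$. Condition on the whole input and on the noise at all other times.

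Put $s_i=f(y(t_i))$ and $x_i=e(t_i)-d(t_i)=\xi(t_i)-s_i$. Then $s_i$ is a function of $x_1,\dots,x_{i-1}$. Relative to the law with the actuator off, $(x_1,\dots,x_L)$ has density

$$\Lambda=\prod_{i=1}^L\exp\Big(-\frac{2s_ix_i+s_i^2}{2\sigma_\xi^2}\Big).$$

Integrating $x_L,\dots,x_1$ in turn under that reference law gives $\langle\Lambda\rangle=1$ and $\langle\Lambda^2\rangle\le e^{LS^2/\sigma_\xi^2}$. Removing the conditioning and using the Cauchy–Schwarz inequality, we obtain

$$\langle\mathbf g^\top\boldsymbol\Psi\rangle=\langle\Lambda\Delta_0\rangle\ge\langle\Delta_0\rangle-\sqrt{\big(e^{LS^2/\sigma_\xi^2}-1\big)\operatorname{Var}\Delta_0}.$$

Under (11), the right-hand side is a positive constant. Thus $\langle\mathbf g^\top\mathbf w(n)\rangle$ grows at least linearly, and the claim follows from Jensen's inequality. ∎

Unlike Theorem 2, this bound allows arbitrarily small critical values. They do occur. For $\varepsilon>0$, consider

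$$\mathbf w(n+1)=\mathbf w(n)+\mu\big[(3+\varepsilon)e(n-N)^2-e(n)^2\big]e(n)\,\mathbf u(n).\tag{12}$$

This modifies the least-mean-kurtosis update [9], using one delayed sample to estimate the error power. Without clipping and with $\mathbf w$ frozen, its mean increment is

$$\mu\varepsilon\big(\|\mathbf g-\mathbf w\|^2+\sigma_\xi^2\big)(\mathbf g-\mathbf w).$$

This vanishes only at $\mathbf w=\mathbf g$, so (12) does not have the bias that leakage causes in a linear system.

**Theorem 5.** *For every $N$, $\mu$, $\mathbf w(0)$, and $\sigma_\xi\ge0$, update (12) is mean-square stable whenever*

$$S\ge10\,\varepsilon\,(\sigma_d^2+\sigma_\xi^2)/\sigma_d.\tag{13}$$

The proof is in Appendix F. For (12), $\langle\Delta_0\rangle=\varepsilon\sigma_d^2(\sigma_d^2+\sigma_\xi^2)$, while $\operatorname{Var}\Delta_0$ has a positive finite limit as $\varepsilon\downarrow0$. Hence $\eta$ is of order $\varepsilon^2$. At fixed $\sigma_d$ and $\sigma_\xi>0$, (11) and (13) show that the best critical value with two error samples is of exact order $\sqrt\eta$ as $\eta\downarrow0$. Theorem 5 concerns stability only, and we do not claim that (12) has a small MSE.

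## V. Conclusions

For white Gaussian input, the critical value found in [2] is the mean of $\sigma_dR+\xi$. A convex admissible cost can lower it to the median. General admissible costs can approach the mode but cannot reach it. Below the mode, all these costs have the same limiting MSE as LMS. Without noise, the clipping floor becomes approachable immediately above the mode. A second error sample permits stability below the mode, at a price that is of optimal order under Gaussian noise.

We have not treated the boundary case $S=S_C(\phi)$, the optimal MSE above the mode in the presence of noise, or colored and non-Gaussian inputs.

## Appendix A. Proof of Lemma 1

Fix $\gamma>0$ and a finite $\gamma$-net $\mathcal V$ of the unit sphere. Let $\omega$ be the modulus of continuity of $\mathbf F$, and put

$$U_j=\sum_{n=jT-N}^{(j+1)T-1}U(n).$$

Let $I_{\mathbf v}(n)$ be the indicator that $|\mathbf v^\top\mathbf u(k)|\le2\gamma\|\mathbf u(k)\|+\gamma$ for $k=n$ or $k=n-N$.

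Suppose that $\|\mathbf z(jT)\|\ge K>\lambda/\gamma$, and choose $\mathbf v\in\mathcal V$ within $\gamma$ of $\hat{\mathbf z}(jT)$. If $U_j\le\gamma K$, then

$$\Big\|\frac{\mathbf z(k)}{\|\mathbf z(jT)\|}-\mathbf v\Big\|\le2\gamma,\qquad jT-N\le k<(j+1)T.$$

Suppose also that $n$ is in the block and $I_{\mathbf v}(n)=0$. Then, for $k=n$ and $k=n-N$, the number $\mathbf z(k)^\top\mathbf u(k)$ has the sign of $\mathbf v^\top\mathbf u(k)$ and modulus above $\lambda$. Thus $\boldsymbol\Gamma_s(n)=\boldsymbol\Gamma_{\mathbf v}(n)$.

Consequently, (3) holds with

$$Y_j=\max_{\mathbf v\in\mathcal V}\Big[\Big\|\sum_n\big(\boldsymbol\Gamma_{\mathbf v}(n)-\mathbf F(\mathbf v)\big)\Big\|+2\sum_nU(n)I_{\mathbf v}(n)\Big]+T\omega(\gamma)+2U_j\mathbf 1\{U_j>\gamma K\},$$

where the sums run over $jT\le n<(j+1)T$.

The summands are stationary with finite dependence range, and $\mathcal V$ is finite. By the $L^1$ law of large numbers, the mean of the maximum, divided by $T$, tends to

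$$2\max_{\mathbf v}\langle UI_{\mathbf v}\rangle\le2\langle U^2\rangle^{1/2}\max_{\mathbf v}\langle I_{\mathbf v}\rangle^{1/2}.$$

By rotational invariance, $\langle I_{\mathbf v}\rangle$ is independent of $\mathbf v$. It tends to zero with $\gamma$. Choosing first $\gamma$, then $T$, and then $K$ gives $\langle Y_j\rangle\le\delta T$. ∎

## Appendix B. Proof of Lemma 2

Scale $\mathbf A$ so that $\mathbf I\preceq\mathbf A\preceq a^2\mathbf I$. Write $\|\mathbf z\|_A^2=\mathbf z^\top\mathbf A\mathbf z$ and $V_j=\|\mathbf z(jT)\|_A$. By compactness, there is $c>0$ with $\mathbf v^\top\mathbf A\mathbf F(\mathbf v)\le-c\|\mathbf v\|_A$ for all unit $\mathbf v$. Apply Lemma 1 with $\delta<c/(2a)$.

Within block $j$, we have $\|\mathbf z(n)-\mathbf z(jT)\|\le U_j$. Expanding the squared norm and using (4) gives

$$V_{j+1}^2\le V_j^2+2\,\mathbf z(jT)^\top\mathbf A\sum_n\boldsymbol\Gamma_s(n)+3a^2U_j^2 .$$

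Use (3) and $V_{j+1}-V_j\le(V_{j+1}^2-V_j^2)/(2V_j)$. Whenever $V_j\ge K_1\ge aK$, this yields

$$V_{j+1}\le V_j+\zeta_j,\qquad\zeta_j=-cT+aY_j+\frac{3a^2U_j^2}{2K_1}.\tag{14}$$

This step uses the drift condition only at $\mathbf v=\hat{\mathbf z}(jT)$. Choose $K_1$ so large that $\kappa=-\langle\zeta_j\rangle>0$.

If $V_j<K_1$, then $V_{j+1}\le K_1+aU_j$. Looking back to the last such block, as in Loynes' argument for queues [11], we obtain

$$V_j\le\Big(V_0+\sum_{i=0}^{j-1}\zeta_i\Big)_++K_1+\sup_{k\ge1}(\Sigma_k)_+,\qquad\Sigma_k=aU_{j-k}+\sum_{i=j-k+1}^{j-1}\zeta_i .$$

The sequence $\zeta_i$ splits into finitely many i.i.d. subsequences with moments of all orders. The Marcinkiewicz–Zygmund inequality gives $\langle|\Sigma_k+k\kappa|^{12}\rangle=O(k^6)$. Hence

$$\langle(\Sigma_k)_+^4\rangle\le\frac{\langle|\Sigma_k+k\kappa|^{12}\rangle}{(k\kappa)^8}=O(k^{-2}).$$

Summing over $k$ bounds the fourth moment of the supremum, independently of $j$ and of the pair. The same estimate shows that the term containing $V_0$ tends to zero in $L^4$. Between block times, $\mathbf z$ moves by at most $U_j$. ∎

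## Appendix C. Proof of Lemma 3

The function $\psi(x)=\langle\phi(x+\xi)\rangle$ is admissible. This is immediate without noise. Otherwise, let $\nu_\xi$ be the noise density. For $x>0$,

$$\psi(x)=\int_0^\infty\phi(t)\big[\nu_\xi(t-x)-\nu_\xi(t+x)\big]dt>0.$$

The symmetry $\mathbf u\to-\mathbf u$ gives

$$\mathbf F(\mathbf v)=2\big\langle\psi(d-S)\,\mathbf u\,\mathbf 1\{\mathbf v^\top\mathbf u>0\}\big\rangle .$$

Let $\theta\in[0,\pi]$ be the angle between $\mathbf v$ and $\mathbf g$. Write $d=\sigma_dZ$ and $\mathbf v^\top\mathbf u=Z\cos\theta+Z'\sin\theta$, where $Z$ and $Z'$ are independent with standard Gaussian density $\nu$. Put $x_S=S/\sigma_d$ and $\chi(x)=\psi(\sigma_dx-S)$. Then $\chi(x)$ has the sign of $x-x_S$, and

$$2\langle\chi(Z)Z_+\rangle=mB(S).\tag{15}$$

For polynomially bounded $H$, reflection about $x_S$ gives

$$\langle\chi(Z)H(Z)\rangle=\int_0^\infty\psi(\sigma_dt)\big[(H\nu)(x_S+t)-(H\nu)(x_S-t)\big]dt.\tag{16}$$

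(a) This follows from (15), since $\boldsymbol\Pi\mathbf u$ has mean zero and is independent of $Z$.

(b) We have $\mathbf v^\top\mathbf F=2\langle\chi(Z)H_1(Z)\rangle$, where $H_1(x)=\langle(x\cos\theta+Z'\sin\theta)_+\rangle$.

If $\cos\theta\le0$, then $H_1$ is nonincreasing and is positive on $(-\infty,0)$. Since $\nu(x_S+t)<\nu(x_S-t)$, the bracket in (16) is nonpositive, and it is negative for $t>x_S$.

Now let $\cos\theta>0$. The function $t\mapsto\langle(\cos\theta+tZ')_+\rangle$ is even and convex, so $H_1(x)/x$ is nonincreasing for $x>0$. Therefore

$$\chi(x)H_1(x)\le\chi(x)\,x_+\,H_1(x_S)/x_S\quad\text{for all }x.$$

By (15), $\mathbf v^\top\mathbf F\le mB(S)H_1(x_S)/x_S$, which is negative if $B(S)<0$.

(c) We have $\hat{\mathbf g}^\top\mathbf F=2\langle\chi(Z)ZH_0(Z)\rangle$, where $H_0(x)=\Pr(x\cos\theta+Z'\sin\theta>0)$. For $\cos\theta\ge0$, $H_0$ is nondecreasing and $H_0(x_S)\ge1/2$. Thus $\chi(x)xH_0(x)\ge\chi(x)x_+H_0(x_S)$ for all $x$, and (15) applies.

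(d) The case $\sin\theta=0$ is trivial. Otherwise, integrating over $Z'$ gives

$$(\boldsymbol\Pi\mathbf v)^\top\mathbf F=2\sin\theta\,\langle\chi(Z)\nu(Z\cot\theta)\rangle .$$

The product $\nu(x\cot\theta)\nu(x)$ decreases in $|x|$, so (16) is nonpositive. ∎

## Appendix D. Proof of Lemma 4

(c) Let $q$ be a density that is positive on $(l,\infty)$ and zero elsewhere, where $l=0$ or $l=-\infty$. Suppose that $(\ln q)'''>0$. For $c>l$, the function

$$x\mapsto\ln q(c+x)-\ln q(c-x)$$

is strictly convex on $[0,c-l)$. It vanishes at zero with slope $2q'(c)/q(c)$. For $x\ge c-l$, we have $q(c-x)=0$. Hence $D(x)=q(c+x)-q(c-x)$ has the stated sign pattern, with $x_0=0$ exactly when $q'(c)\ge0$.

If $q$ has three moments and $c$ is its mean, then $\int_0^\infty xD(x)\,dx=0$. Thus $0<x_0<\infty$, and the third central moment of $q$ is

$$\int_0^\infty x(x^2-x_0^2)D(x)\,dx>0.\tag{17}$$

Every density $q(r)\propto re^{-ar^2+br}$ on $(0,\infty)$, with $a>0$, has $(\ln q)'''=2/r^3>0$. This covers $p$ when $\sigma_\xi=0$. For $\sigma_\xi>0$,

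$$p(x)\propto e^{-x^2/(2\sigma_\xi^2)}\int_0^\infty r\exp\Big(-\frac{r^2}{2\sigma_d^2}-\frac{r^2}{2\sigma_\xi^2}+\frac{xr}{\sigma_\xi^2}\Big)dr.$$

Therefore $\sigma_\xi^6(\ln p)'''(x)$ is the third central moment of such a density $q$. It is positive by (17), so the sign pattern holds for $p$ as well. The statement about the mode follows from (b).

(a) We have $B(S)=\langle\psi(\sigma_dR-S)\rangle$ with $\psi$ admissible, so we may assume that $\sigma_\xi=0$. The function $B$ is continuous. It is positive for $S\le\sigma_d$, because $p'(S)\ge0$ there and hence $D_S>0$. Moreover,

$$\frac{B(S)}{p(S)}=\int_{-\infty}^\infty\phi(x)\Big(1+\frac xS\Big)_+\exp\Big(-\frac{2Sx+x^2}{2\sigma_d^2}\Big)dx.$$

As $S$ increases, the contribution of $x>0$ strictly decreases to zero. The contribution of $x<0$ is negative and nonincreasing. Thus there is exactly one zero, with the stated signs.

(b) Without noise, the mode is $\sigma_d$ by direct calculation. With noise, $p'(S)=\langle-\nu_\xi'(\sigma_dR-S)\rangle$, which is positive for $S\le0$. For $S>0$, it is the noise-free function $B$ of the admissible nonlinearity $-\nu_\xi'$. By the proof of (a), it changes sign once, at a point above $\sigma_d$. ∎

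## Appendix E. Derivation of (7)

Use the standard pair. Put $r(n)=\hat{\mathbf g}^\top\mathbf z(n)$ and $b=mB(S)/2>0$. By Lemma 3(b) and compactness, there is $c>0$ with $\mathbf v^\top\mathbf F(\mathbf v)\le-c$ whenever $\mathbf g^\top\mathbf v\le0$. Apply Lemma 1 with $\delta<\min(b,c)/2$, and choose $K_1$ as in Appendix B with $\mathbf A=\mathbf I$.

*Step 1: Returns.* If $r(jT)<-K_1$, then (14) holds. If this occurred for all large $j$, the strong law for $\zeta_j$ would force $\|\mathbf z(jT)\|\to-\infty$. Hence, almost surely, $r(jT)\ge-K_1$ infinitely often.

*Step 2: Escape from a large value.* If $r(jT)\ge K$, then (3) and Lemma 3(c) give

$$r((j+1)T)\ge r(jT)+bT-Y_j .$$

Let $G_j$ be the event that $|\xi(n)|\le1$ for $jT-3N\le n<jT$ and

$$\sum_{i=j}^{j+k-1}(bT/2-Y_i)\ge-K_2\quad\text{for all }k\ge1 .$$

By the strong law, $\Pr(G_j)>0$ for large $K_2$. If $G_j$ occurs and $r(jT)\ge K+K_2$, induction gives $r((j+k)T)\ge K+kbT/2$ for all $k$.

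*Step 3: Reaching a large value.* The increment of $r$ is $\phi(e)d/\sigma_d$. Suppose that $|\xi|\le1$. If $|d|>S+1$, the increment is positive. Otherwise $|e|\le2S+2$, so the increment is at least some constant $-C_1<0$. If $d\in[S+2,S+3]$, then $e\in[1,2S+4]$, and the increment is at least some $c_1>0$. These constants do not depend on $\mathbf w$.

Choose an integer $J$ with

$$c_1(JT-4N)-4NC_1\ge K+K_1+K_2 .$$

Let $E_j$ be the event that

- $|\xi(n)|\le1$ for $jT\le n<(j+J)T-3N$, and
- $d(n)\in[S+2,S+3]$ for $jT+N\le n<(j+J)T-3N$.

The shifts of $\mathbf g$ are linearly independent, so these samples of $d$ have a nondegenerate Gaussian law. Thus $\Pr(E_j)>0$.

Let $\mathcal F_j$ be generated by the samples before time $jT$. It determines $r(jT)$. The events $E_j$ and $G_{j+J}$ and the field $\mathcal F_j$ involve disjoint sets of samples, so they are independent. If $r(jT)\ge-K_1$ and both events occur, then $r((j+J)T)\ge K+K_2$ and Step 2 applies. Hence, on $\{r(jT)\ge-K_1\}$,

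$$\Pr\big(\liminf_k r(kT)/k>0\,\big|\,\mathcal F_j\big)\ge\Pr(E_0)\Pr(G_0)>0.$$

By Lévy's zero–one law, the left-hand side converges almost surely to the indicator of the event. Step 1 forces this indicator to equal one. Since $U_j/j\to0$ almost surely, we get $\liminf_n r(n)/n>0$.

*Step 4: Direction and speed.* Apply Lemma 1 again with any $\delta>0$. Now (3) holds for all large $j$. Put $P_j=\|\boldsymbol\Pi\mathbf z(jT)\|$ and $C_2=T\max\|\mathbf F\|$. Lemma 3(d) gives

$$P_{j+1}\le\sqrt{P_j^2+C_2^2}+Y_j .$$

The map $x\mapsto\sqrt{x^2+C_2^2}$ is nondecreasing and $1$-Lipschitz for $x\ge0$. By induction,

$$P_{j+k}\le\sqrt{P_j^2+kC_2^2}+\sum_{i=j}^{j+k-1}Y_i .$$

Thus $\limsup_n\|\boldsymbol\Pi\mathbf z(n)\|/n\le\delta$. Since $\delta$ is arbitrary, $\hat{\mathbf z}(n)\to\hat{\mathbf g}$. Summing (3) then gives $\limsup_n\|\mathbf z(n)/n-\mathbf F(\hat{\mathbf g})\|\le\delta$ for every $\delta$. With Lemma 3(a), this proves the first limit in (7).

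It follows that $y(n)/n-\mu mB(S)d(n)/\sigma_d\to0$ in probability. Hence the bounded variable $f(y(n))-S\operatorname{sgn}d(n)$ tends to zero in $L^2$. The MSE therefore tends to

$$\langle(d-S\operatorname{sgn}d+\xi)^2\rangle=\mathcal E_{\rm div}(S).\qquad∎$$

## Appendix F. Proof of Theorem 5

Fix a unit vector $\mathbf v$. Put $x=\mathbf g^\top\mathbf v$, $Z=\mathbf v^\top\mathbf u$, $e=d-S\operatorname{sgn}Z+\xi$, and $P=\langle e^2\rangle$. The hard-limited error at time $n-N$ is independent of $\mathbf u(n)$ and $\xi(n)$. Hence

$$\mathbf F(\mathbf v)=(3+\varepsilon)P\langle e\mathbf u\rangle-\langle e^3\mathbf u\rangle,\qquad\langle e\mathbf u\rangle=\mathbf g-mS\mathbf v .$$

Gaussian integration by parts in directions orthogonal to $\mathbf v$ shows that $3P\langle e\mathbf u\rangle-\langle e^3\mathbf u\rangle$ is parallel to $\mathbf v$.

The error is the sum of $\alpha=xZ-S\operatorname{sgn}Z$ and an independent centered Gaussian variable, whose contribution cancels in $3P\langle eZ\rangle-\langle e^3Z\rangle$. The first four moments of $|Z|$ are $m,1,2m,3$, so

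$$\langle\alpha Z\rangle=x-mS,\qquad\langle\alpha^2\rangle=x^2-2mSx+S^2,$$

$$\langle\alpha^3Z\rangle=3x^3-6mSx^2+3S^2x-mS^3 .$$

Therefore

$$\mathbf F(\mathbf v)=\varepsilon P\,(\mathbf g-mS\mathbf v)-mS\,Q(x)\,\mathbf v,\qquad Q(x)=3x^2-6mSx+2S^2 .\tag{18}$$

Completing the square in $x$ and in $S$ gives

$$Q(x)\ge(2-6/\pi)S^2,\qquad Q(x)\ge(3-9/\pi)x^2 .$$

Both constants are positive because $\pi>3$.

By (18), $\mathbf v^\top\mathbf F=\varepsilon P(x-mS)-mSQ(x)$. This is negative at $\mathbf v=-\hat{\mathbf g}$. It is also negative at $\mathbf v=\hat{\mathbf g}$ if $mS\ge\sigma_d$. If instead $mS<\sigma_d$, then $S<2m\sigma_d$, so at $\mathbf v=\hat{\mathbf g}$ we have $P=\mathcal E_{\rm div}(S)\le\sigma_d^2+\sigma_\xi^2$. By (13),

$$\hat{\mathbf g}^\top\mathbf F(\hat{\mathbf g})\le S\sigma_d^2\Big[\frac1{10}-m\Big(3-\frac9\pi\Big)\Big]<0,$$

since $m(3-9/\pi)>0.107$.

By continuity, $\mathbf v^\top\mathbf F(\mathbf v)<0$ near $\pm\hat{\mathbf g}$. For all unit $\mathbf v$, (18) also gives

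$$\mathbf v^\top\boldsymbol\Pi\mathbf F(\mathbf v)\le-m(2-6/\pi)S^3\|\boldsymbol\Pi\mathbf v\|^2 .$$

Thus $\mathbf A=\mathbf I+k\boldsymbol\Pi$ satisfies the hypothesis of Lemma 2 for large $k$. Applying that lemma to the standard pair proves the theorem. ∎
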